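\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\Post}{\mathrm{Post}}
\begin{document}

\title{Quotients by Alternating Approximate Bisimilarity and the Succinctness of Artificial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Alternating approximate bisimilarity is not transitive, so the usual quotient construction does not apply to it. This paper provides a substitute for non-blocking alternating transition systems with observations in $\mathbb{R}^\nu$ under the maximum metric. Such a system has an $m$-state abstraction of precision $\varepsilon$ if and only if it has a reflexive self-bisimulation of precision $2\varepsilon$ that is a union of $m$ cliques. The resulting abstraction may have disturbances even if the system has none, and we determine what it costs to remove them, up to a logarithmic factor in the exponent. If the precision may worsen by a factor $\lambda<2$, then five states may have to be replaced by infinitely many. For $\lambda\geq2$, $m2^{m/\lfloor\lambda/2\rfloor}$ states always suffice, and for sufficiently large $m/\lambda$ some systems need $2^{\Omega((m/\lambda)/\log(m/\lambda))}$ states.
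\end{abstract}

\section{Introduction}\label{sec:int}

A bisimulation equivalence is commonly put to two uses. It describes the states that a logic cannot distinguish, and it yields a quotient, which is the smallest model of the given behaviour. For systems with numerical observations, exact bisimilarity is often replaced by the approximate bisimilarity of Girard and Pappas~\cite{GP}, and finite approximately bisimilar models of control systems are constructed in~\cite{PGT}. To treat disturbances, Pola and Tabuada~\cite{PT} combine this notion with alternating bisimilarity~\cite{AHKV} and obtain alternating approximate bisimilarity.

Zhang and Zhu~\cite{ZZ} observe that this relation is not transitive and hence is not the equivalence of any logic. They recover the first use by working with pairs of formulas. They also show that a positive temporal specification enforced on an abstraction of precision $\varepsilon$ can be enforced on the original system once its atoms are loosened by $\varepsilon$. The failure of transitivity blocks the second use as well. This leads to our first question: \emph{can a system nevertheless be divided by an alternating approximate bisimulation?}

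We show that it can, in the two-player setting of~\cite{PT} and~\cite[Section~5]{ZZ}, with observations in $\mathbb{R}^\nu$ under the maximum metric. Equivalence classes are replaced by overlapping cliques. The error is halved in the process, and smallest abstractions arise in this way (Theorem~\ref{th:quotient}).

The construction uses the disturbance player to handle the overlaps, even when the given system has no disturbances. We call such disturbances \emph{artificial}. For exact bisimilarity they are useless, because the quotient of a disturbance-free system is disturbance-free. Our second question is therefore: \emph{can an approximate abstraction profit from disturbances that the system does not have?}

Suppose that a disturbance-free system has an $m$-state abstraction of precision $\varepsilon$. Let $\beta(m,\lambda)$ be the number of states that a disturbance-free abstraction of precision $\lambda\varepsilon$ needs in the worst case. Our main result (Theorem~\ref{th:main}) says that $\beta(m,\lambda)=\infty$ for $m\geq5$ and $1\leq\lambda<2$, whereas for $\lambda\geq2$ and sufficiently large $m/\lambda$,
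\[
\Omega\!\left(\frac{m/\lambda}{\log(m/\lambda)}\right)\ \leq\ \log_2\beta(m,\lambda)\ \leq\ \frac{m}{\lfloor\lambda/2\rfloor}+\log_2 m .
\]
So artificial disturbances can save an almost exponential number of states, and no constant loss of precision compensates for their absence. The lower bound is attained by finite deterministic systems with nine inputs and scalar observations.

Two lines of earlier work are close to ours.

One concerns minimization with respect to a non-transitive relation. Paull and Unger~\cite{PU} minimize incompletely specified machines by closed covers, in which the image of each member must lie inside a single member. In our covers, only pairs of states have to stay together. For lattices, factoring by the maximal cliques of a compatible reflexive and symmetric relation is due to Cz\'edli~\cite{Cz}. For labelled Markov chains, Kiefer and Tang~\cite{KT} point out that $\varepsilon$-bisimilarity admits no ordinary quotient and that errors accumulate when states are merged; see also~\cite{BBLM}. The size of grid-based abstractions of control systems is optimized in~\cite{WRR}.

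The other concerns the power of alternation. Alternating automata are more succinct than deterministic ones~\cite{CKS}. Transitions to sets of states make three-valued abstractions more precise~\cite{SG,DN}, and nondeterministic abstractions of control systems exist without stability assumptions~\cite{ZPMT}. These results concern language equivalence or one-sided relations, while an abstraction in our sense must match the system in both directions at every state. The fact that a two-player modality only ever has to reconcile two requirements goes back to Vardi~\cite{Va}, and Hausmann and Schr\"oder~\cite{HS} derive small models for the alternation-free monotone $\mu$-calculus from it. The same mechanism underlies Theorem~\ref{th:quotient}. To our knowledge, neither that theorem nor any bound on $\beta$ has appeared before.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:quotient} gives the quotient construction. Section~\ref{sec:remove} shows how to remove artificial disturbances and why a factor two must be lost. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:tradeoff} assembles the trade-off, and Section~\ref{sec:conclusion} concludes.

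\section{Preliminaries}\label{sec:pre}

We write $[k]=\{0,\dots,k-1\}$, and logarithms are to base~$2$. For a relation $R$ and a set $X$, $R[X]$ is the set of all $y$ with $(x,y)\in R$ for some $x\in X$; we abbreviate $R[\{x\}]$ to $R[x]$. The composition ``first $R$, then $R'$'' is denoted by $R;R'$, and $R^k$ is the $k$-fold composition of $R$. As in~\cite{PT} and~\cite[Section~5]{ZZ}, observations lie in $\mathbb{R}^\nu$ with $d(x,y)=\max_i|x_i-y_i|$.

\subsection{Alternating transition systems}

\begin{definition}\label{def:ats}
An alternating transition system, or \emph{system} for short, is a tuple $T=(S,A,B,\longrightarrow,\mathbb{R}^\nu,\Pi)$. Here $S$, $A$ and $B$ are non-empty sets of states, control labels and disturbance labels, $\longrightarrow\ \subseteq S\times A\times B\times S$ is the transition relation, and $\Pi:S\rightarrow\mathbb{R}^\nu$ is the observation function. We put
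\[
\Post(q,a)=\{q':q\xrightarrow{a,b}q'\textrm{ for some }b\in B\}.
\]
The system is \emph{finite} if $S$, $A$ and $B$ are finite. It is \emph{disturbance-free} if every $\Post(q,a)$ is a singleton; its element is then written $qa$ and called a successor of $q$.
\end{definition}

\textbf{Convention.} \textit{All systems are non-blocking: for all $q$, $a$ and $b$ there is a transition $q\xrightarrow{a,b}q'$.}

An ordinary transition system in which every state has a successor may be regarded as a disturbance-free system, by letting the control label select the transition.

\subsection{Alternating approximate bisimilarity and abstractions}

\begin{definition}\label{def:bis}\cite{PT,ZZ}
Let $T_1$ and $T_2$ be systems with the same observation space, and let $\varepsilon>0$. A relation $R\subseteq S_1\times S_2$ is an \emph{$A\varepsilon A$ bisimulation} if for all $(q_1,q_2)\in R$,

(i) $d(\Pi_1(q_1),\Pi_2(q_2))\leq\varepsilon$;

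(ii) $\forall a_1\,\exists a_2\ \ \Post_2(q_2,a_2)\subseteq R[\Post_1(q_1,a_1)]$;

(iii) $\forall a_2\,\exists a_1\ \ \Post_1(q_1,a_1)\subseteq R^{-1}[\Post_2(q_2,a_2)]$.

We write $q_1\sim_\varepsilon q_2$ if some such relation contains $(q_1,q_2)$. A finite system $T_2$ is an \emph{$\varepsilon$-abstraction} of $T_1$ if some such relation satisfies $R[S_1]=S_2$ and $R^{-1}[S_2]=S_1$.
\end{definition}

Between disturbance-free systems, (ii) and (iii) say that every successor of either state is related to a successor of the other. This is ordinary approximate bisimulation in the form used in~\cite{PGT,PT}.

\begin{lemma}\label{lem:basic}
Inverses and unions of $A\varepsilon A$ bisimulations are $A\varepsilon A$ bisimulations. If $R$ is an $A\varepsilon A$ bisimulation between $T_1$ and $T_2$ and $R'$ is an $A\delta A$ bisimulation between $T_2$ and $T_3$, then $R;R'$ is an $A(\varepsilon+\delta)A$ bisimulation.
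\end{lemma}
\begin{proof}
The first assertion is immediate. Let $(q_1,q_2)\in R$ and $(q_2,q_3)\in R'$. Condition (i) is the triangle inequality. Given $a_1$, two applications of (ii) yield $a_2$ and $a_3$ with
\[
\Post_3(q_3,a_3)\subseteq R'[\Post_2(q_2,a_2)]\subseteq R'[R[\Post_1(q_1,a_1)]].
\]
Condition (iii) is symmetric.
\qed\end{proof}

Both of our lower bounds rest on the next observation.

\begin{lemma}\label{lem:images}
Let $R$ be an $A\delta A$ bisimulation between disturbance-free systems $T$ and $T'$. For a state $s$ of $T'$, put $U_s=R^{-1}[s]$. Then

(1) $\Pi(U_s)$ has diameter at most $2\delta$;

(2) for every $q\in U_s$ and $a\in A$, there is a state $s'$ such that $qa\in U_{s'}$ and every element of $U_s$ has a successor in $U_{s'}$.
\end{lemma}
\begin{proof}
(1) follows from (i). By (ii), some successor $s'$ of $s$ is related to $qa$. Applying (iii) to this successor and to each element of $U_s$ gives (2).
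\qed\end{proof}

\section{Quotients by covers}\label{sec:quotient}

This section characterizes the abstractions of a system in terms of the system alone. The role of a partition is played by the following notion.

\begin{definition}\label{def:cover}
A \emph{$\delta$-cover} of a system $T$ is a finite family $\mathcal{K}$ of non-empty sets with union $S$ such that
\[
G_{\mathcal{K}}=\bigcup_{K\in\mathcal{K}}K\times K
\]
is an $A\delta A$ bisimulation between $T$ and itself.
\end{definition}

In graph-theoretic terms, $\mathcal{K}$ covers the vertices and edges of $G_{\mathcal{K}}$ by cliques~\cite{EGP}. The definition constrains only the relation $G_{\mathcal{K}}$. Any other family of cliques with the same union of squares serves equally well.

\begin{theorem}\label{th:quotient}
A system $T$ has an $\varepsilon$-abstraction with at most $m$ states if and only if it has a $2\varepsilon$-cover with at most $m$ members. Moreover, every $2\varepsilon$-cover is the state set of an $\varepsilon$-abstraction for which membership is an $A\varepsilon A$ bisimulation.
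\end{theorem}
\begin{proof}
(From left to right) Let $R$ witness that $T'$ is an $\varepsilon$-abstraction. The sets $R^{-1}[s]$ are non-empty and cover $S$. The union of their squares is $R;R^{-1}$, which is an $A(2\varepsilon)A$ bisimulation by Lemma~\ref{lem:basic}.

(From right to left) Let $\mathcal{K}$ be a $2\varepsilon$-cover and $R=\{(q,K):q\in K\in\mathcal{K}\}$. Then $G_{\mathcal{K}}=R;R^{-1}$. For $K\in\mathcal{K}$, put
\[
\mathcal{N}(K)=\{R[\Post(q,a)]:q\in K,\ a\in A\}.
\]
This is a non-empty family of non-empty subsets of $\mathcal{K}$.

We define $T'$ with state set $\mathcal{K}$, control labels $2^{\mathcal{K}}$ and disturbance labels $\mathcal{K}$. At the state $K$, a control label selects a member of $\mathcal{N}(K)$, and a disturbance label selects the next state from that member. A label that is not a legal choice is read as some fixed legal one. Hence the sets $\Post'(K,\cdot)$ are exactly the members of $\mathcal{N}(K)$. The set $\Pi(K)$ has diameter at most $2\varepsilon$, and we let $\Pi'(K)$ be the centre of its bounding box.

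Let $q\in K$. Condition (i) holds by the choice of $\Pi'$. Condition (ii) holds because $R[\Post(q,a)]\in\mathcal{N}(K)$ for every $a$. For (iii), consider a member $R[\Post(q_1,a_1)]$ of $\mathcal{N}(K)$, where $q_1\in K$. Since $(q_1,q)\in G_{\mathcal{K}}$, there is $a$ with
\[
\Post(q,a)\subseteq G_{\mathcal{K}}[\Post(q_1,a_1)]=R^{-1}\big[R[\Post(q_1,a_1)]\big],
\]
as required. Finally, $R[S]=\mathcal{K}$ and $R^{-1}[\mathcal{K}]=S$.
\qed\end{proof}

\begin{example}
Zhang and Zhu illustrate non-transitivity by three looping states $q_1,q_2,q_3$ with observations $1,2,3$. The sets $\{q_1,q_2\}$ and $\{q_2,q_3\}$ form a $1$-cover. The corresponding abstraction has two states, observations $3/2$ and $5/2$, and precision $1/2$.
\end{example}

One consequence is a Helly property: pairwise compatible states can always be represented by one abstract state.

\begin{corollary}\label{cor:helly}
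Let $T$ be a system with $N<\infty$ states, and let $X\subseteq S$ be non-empty. Some state of some system is $A\varepsilon A$ bisimilar to all elements of $X$ if and only if $q\sim_{2\varepsilon}q'$ for all $q,q'\in X$. In that case the system can be chosen with at most $\binom{N+1}{2}+1$ states.
\end{corollary}
\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}. Conversely, let $\mathcal{K}$ consist of $X$ and all sets $\{q,q'\}$ with $q\sim_{2\varepsilon}q'$. Then $G_{\mathcal{K}}$ is the relation $\sim_{2\varepsilon}$, so Theorem~\ref{th:quotient} applies.
\qed\end{proof}

\section{Removing artificial disturbances}\label{sec:remove}

Suppose now that $T$ is disturbance-free. The sets $R[\Post(q,a)]$ above need not be singletons, so the quotient may have artificial disturbances. They can be removed by passing from cliques to balls. The number of balls is bounded by looking for a thin layer, a standard device from region growing~\cite{Aw}.

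\begin{theorem}\label{th:upper}
Let $T$ be a disturbance-free system that has an $\varepsilon$-abstraction with at most $m$ states. For every integer $k\geq1$, $T$ has a disturbance-free $2k\varepsilon$-abstraction with at most $m2^{m/k}$ states.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:quotient}, $T$ has a $2\varepsilon$-cover $\mathcal{K}$ with at most $m$ members. Put $G=G_{\mathcal{K}}$, and call the sets $G^k[v]$ with $v\in S$ \emph{balls}.

\textbf{Claim 1} There are at most $m2^{m/k}$ balls.

For $v\in S$, let $\mathcal{C}_1(v)$ be the set of members of $\mathcal{K}$ that contain $v$. Let $\mathcal{C}_{j+1}(v)$ be the set of members that meet some member of $\mathcal{C}_j(v)$. Then $G^k[v]=\bigcup\mathcal{C}_k(v)$, so this ball is determined by $\mathcal{C}_j(v)$ for any fixed $j\leq k$.

Fix $K\in\mathcal{K}$, and let $\rho(K')$ be the distance from $K$ to $K'$ in the intersection graph of $\mathcal{K}$. If $v\in K$, then $\mathcal{C}_1(v)$ contains $K$, and all its members meet $K$. By induction,
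\[
\{K':\rho(K')\leq j-1\}\ \subseteq\ \mathcal{C}_j(v)\ \subseteq\ \{K':\rho(K')\leq j\}.
\]
For some $j\in\{1,\dots,k\}$, at most $m/k$ members satisfy $\rho(K')=j$. For this $j$, the set $\mathcal{C}_j(v)$ takes at most $2^{m/k}$ values as $v$ ranges over $K$. Summing over $K$ proves the claim.

\textbf{Claim 2} The balls are the states of a disturbance-free $2k\varepsilon$-abstraction.

For each ball $U$, choose $v_U$ with $U=G^k[v_U]$. Give $U$ the observation $\Pi(v_U)$, and let the label $a\in A$ lead from $U$ to $G^k[v_Ua]$. After identifying labels that act in the same way, we have a finite disturbance-free system.

By Lemma~\ref{lem:basic}, $G^k$ is an $A(2k\varepsilon)A$ bisimulation. Let $q\in U$, that is, $(v_U,q)\in G^k$. Then $d(\Pi(q),\Pi(v_U))\leq2k\varepsilon$. Furthermore, for every $a$ there is $a'$, and for every $a'$ there is $a$, such that $qa\in G^k[v_Ua']$. So membership is an $A(2k\varepsilon)A$ bisimulation. The balls are non-empty and cover $S$ because $G$ is reflexive.
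\qed\end{proof}

Even for $k=1$, this doubles the error. The next result shows that the loss cannot be avoided.

\begin{proposition}\label{pro:two}
There is a countable disturbance-free system with scalar observations that has a $\frac12$-abstraction with five states, but has no disturbance-free $\delta$-abstraction for any $\delta<1$.
\end{proposition}
\begin{proof}
Consider the sets
\[
D_1=\{-1,0,1\},\qquad D_2=\{-1,2\},\qquad D_3=\{-2,1\}.
\]
Every point of any of them is within distance $1$ of each of the others. Fix a sequence $x_1x_2\cdots$ over $\{1,2,3\}$ in which every finite word occurs.

The system has five looping states $-2,\dots,2$, called sinks, each observed as itself. It also has states $r_1,r_2,\dots$, all observed as $10$. The control labels are $-2,\dots,2$. The label $a$ leads from $r_n$ to the sink $a$ if $a\in D_{x_n}$, and to $r_{n+1}$ otherwise. The set $\{r_1,r_2,\dots\}$ and the four sets $\{i,i+1\}$ with $-2\leq i\leq1$ form a $1$-cover. Theorem~\ref{th:quotient} gives the five-state abstraction.

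Suppose that there is a disturbance-free $\delta$-abstraction with $\delta<1$. Since it is finite, some $U_s$ contains three states $r_i,r_j,r_l$ with $i<j<l$. By Lemma~\ref{lem:images}(1), no set $U_{s'}$ contains both a sink and a state $r_n$. Hence, by Lemma~\ref{lem:images}(2) and induction, for every $n\geq0$ some such set contains $r_{i+n}$, $r_{j+n}$ and $r_{l+n}$.

Choose $n$ with $(x_{i+n},x_{j+n},x_{l+n})=(1,2,3)$, and apply Lemma~\ref{lem:images}(2) to the transition from $r_{i+n}$ to $0$. We get a set $U_{s'}$ that contains $0$ and meets both $D_2$ and $D_3$. Its diameter is less than $2$, so it contains neither $2$ nor $-2$. It therefore contains $-1$ and $1$, a contradiction.
\qed\end{proof}

The proof shows that no abstract state represents three of the states $r_n$. Cutting the ray far enough out, and closing it with a loop, gives finite systems with a five-state $\frac12$-abstraction whose disturbance-free $\delta$-abstractions with $\delta<1$ are arbitrarily large.

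\section{A lower bound for every loss of precision}\label{sec:lower}

This section shows that Theorem~\ref{th:upper} is nearly optimal for all $k$. The idea is as follows. Suppose that one abstract state represents $t$ points, one on each of $t$ long paths. The inputs can move this set into exponentially many positions. A small disturbance-free abstraction must represent many of these positions by a single state, which then represents points that are farther apart than before. Repeating the argument pushes the $t$ points outwards along their paths.

The difficulty is to arrange this with few cliques. We first construct graphs whose edges mark the pairs of paths that have already been pushed one step apart.

\subsection{From an edgeless graph to a complete graph}

Throughout this subsection, $n\geq1$ and $t=2^n$. A family of subsets of a finite set is \emph{small} if it is closed under taking subsets and has fewer than $2^{t/8}$ maximal members.

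For a tuple $\mathbf{p}=(p_1,p_2,p_3,p_4)$ of nonnegative integers, put
\[
V(\mathbf{p})=[2^{p_1}]\times[2^{p_2}]\times[2^{p_3}]\times[2^{p_4}].
\]
We view this as the set of leaves of a rooted tree of depth four, and let $\Gamma(\mathbf{p})$ be the automorphism group of the tree. This group is generated by eight elements: for each of the four inner nodes on the leftmost branch, take two generators of the group that permutes the subtrees of its children.

Let $\Lambda(\mathbf{p})$ be the graph on $V(\mathbf{p})$ in which two distinct vertices are adjacent if the first coordinate where they differ is the first or the third. The group $\Gamma(\mathbf{p})$ acts by automorphisms of this graph. If $\mathbf{p}\leq\mathbf{p}'$ coordinatewise, then $\Lambda(\mathbf{p})$ is an induced subgraph of $\Lambda(\mathbf{p}')$.

Let $\mathbf{p}$ have sum $n$, and write $p^-=\max\{p-1,0\}$. A \emph{step} from $\mathbf{p}$ has a \emph{host} $\mathbf{p}^+$ and a \emph{result} $\mathbf{p}'$. There are two types:

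$\bullet$ type 3, allowed if $p_4=0$: $\mathbf{p}^+=(p_1,p_2,p_3+9,0)$ and $\mathbf{p}'=(p_1^-,p_2^-,p_3+8,0)$;

$\bullet$ type 4: $\mathbf{p}^+=(p_1,p_2,p_3,p_4+9)$ and $\mathbf{p}'=(p_1^-,p_2^-,p_3^-,p_4+8)$.

\begin{lemma}\label{lem:growth}
Consider a step from $\mathbf{p}$, and let $\mathcal{M}$ be a small, $\Gamma(\mathbf{p}^+)$-invariant family of subsets of $V(\mathbf{p}^+)$. If $V(\mathbf{p})\in\mathcal{M}$, then $V(\mathbf{p}')\in\mathcal{M}$.
\end{lemma}
\begin{proof}
Let $j$ be the type of the step and $s=2^{p_j}$. The set of leaves below a node of depth $j-1$ in the host is called a \emph{fibre}. There are $t/s$ fibres, each of size $2^9s$. Choose a uniformly random $s$-element subset of each fibre, independently, and let $W$ be their union. Then $W$ is the image of $V(\mathbf{p})$ under an element of $\Gamma(\mathbf{p}^+)$, so always $W\in\mathcal{M}$.

Call a fibre \emph{thin} for a set $U$ if $U$ contains less than half of it. If more than $1/8$ of the fibres are thin for $U$, then
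\[
\Pr[W\subseteq U]\leq(2^{-s})^{t/(8s)}=2^{-t/8}.
\]
Since $\mathcal{M}$ has fewer than $2^{t/8}$ maximal members, it has a member $U$ for which at most $1/8$ of the fibres are thin.

Call a node of depth $j-1$ bad if its fibre is thin for $U$. Call a node of smaller depth bad if more than half of its children are bad. If the root were bad, more than a fraction $2^{-(j-1)}\geq1/8$ of the fibres would be thin. So the root is good. A good node of depth $i-1$, where $i<j$, has at least $2^{p_i^-}$ good children. A good node of depth $j-1$ has at least $2^8s$ leaves in $U$. Hence $U$ contains an image of $V(\mathbf{p}')$ under $\Gamma(\mathbf{p}^+)$, and $V(\mathbf{p}')\in\mathcal{M}$.
\qed\end{proof}

A \emph{partial embedding} $f$ from one graph to another is an isomorphism between induced subgraphs. For a set $W$ of vertices, $f(W)$ denotes the image of the part of $W$ on which $f$ is defined.

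\begin{lemma}\label{lem:graphs}
There are graphs $\Lambda_0,\dots,\Lambda_\ell$ with $\ell\leq n+1$ and vertex sets $V_0,\dots,V_\ell$, groups $\Gamma_i$ of automorphisms of $\Lambda_i$, and partial embeddings $f_i$ from $\Lambda_i$ to $\Lambda_{i+1}$ $(i<\ell)$, with the following properties.

(a) $\Lambda_0$ is the edgeless graph and $\Lambda_\ell$ is the complete graph on $[t]$. Each $\Lambda_i$ has at most $2^9t$ vertices, and each $\Gamma_i$ is generated by at most eight elements.

(b) Each $\Lambda_i$ has a family $\mathcal{I}_i$ of at most $2^{21}t$ independent sets such that every vertex, and every pair of non-adjacent vertices, lies in one of them. Here $\mathcal{I}_0=\{[t]\}$, and $\mathcal{I}_\ell$ consists of the singletons.

(c) For each $i$, let $\mathcal{M}_i$ be a small, $\Gamma_i$-invariant family of subsets of $V_i$, and suppose that $f_i(W)\in\mathcal{M}_{i+1}$ whenever $i<\ell$ and $W\in\mathcal{M}_i$. If $V_0\in\mathcal{M}_0$, then $V_\ell\in\mathcal{M}_\ell$.
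\end{lemma}
\begin{proof}
We define a sequence of steps, grouped into rounds, which leads from the tuple $(0,n,0,0)$ to $(n,0,0,0)$.

A round starts from a tuple $(e,r,0,0)$ with $e+r=n$ and $r\geq1$. Put $g=\lceil r/18\rceil$. The first $g$ steps of the round have type 3, and later steps have type 4. The round may end after any step, according to the following rule. Write $\sigma(\mathbf{p})=p_1+p_3+p_4$. Every step satisfies $\sigma(\mathbf{p}')\geq\sigma(\mathbf{p})+6$.

$\bullet$ If $\sigma(\mathbf{p}')<n$, the round continues with the tuple $(p'_1,n-\sigma(\mathbf{p}'),p'_3,p'_4)$. This is at most $\mathbf{p}'$ coordinatewise, since $n-\sigma(\mathbf{p}')\leq p_2-6$.

$\bullet$ If $\sigma(\mathbf{p}')\geq n$, the round ends. The next tuple is $(e',n-e',0,0)$, where $e'=\min\{n,p'_1+p'_3\}$. We stop if $e'=n$.

In the second case, $\Lambda(p'_1,0,p'_3,p'_4)$ is a complete multipartite graph with $2^{p'_1+p'_3}$ parts of size $2^{p'_4}$. Since $n-e'\leq p'_4$, it contains an induced copy of $\Lambda(e',n-e',0,0)$. So in both cases $\Lambda(\mathbf{p}')$ contains an induced copy of the graph of the next tuple, and we fix one such copy.

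\textbf{Claim 1} There are at most $n$ steps in total.

A round has at most $\lceil r/6\rceil\leq\min\{r,3g\}$ steps. If it has no step of type 4, then $p_4'=0$ at its end and $e'=n=e+r$. Otherwise it has $g$ steps of type 3, each raising $p_1+p_3$ by at least $7$, and at most $2g$ steps of type 4, each lowering $p_1+p_3$ by at most $2$. Then $p'_1+p'_3\geq e+3g$ at its end. In both cases $e'-e\geq\min\{r,3g\}$, which is at least the number of steps in the round. As $e$ increases from $0$ to $n$, the claim follows.

Let $\Lambda_0=\Lambda(0,n,0,0)$ and $\Lambda_\ell=\Lambda(n,0,0,0)$, both with vertex set identified with $[t]$ and with the trivial group. For $0<i<\ell$, let $\Lambda_i=\Lambda(\mathbf{p}^+)$ and $\Gamma_i=\Gamma(\mathbf{p}^+)$, where $\mathbf{p}^+$ is the host of the $i$-th step. Let $f_0$ be the inclusion of $\Lambda(0,n,0,0)$ in $\Lambda_1$. For $0<i<\ell$, let $f_i$ map the copy fixed after the $i$-th step onto the graph of the next tuple, which is an induced subgraph of $\Lambda_{i+1}$.

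Then (a) holds. Under the hypotheses of (c), Lemma~\ref{lem:growth} and induction show that $V(\mathbf{p})\in\mathcal{M}_i$ when the $i$-th step starts from $\mathbf{p}$, and finally that $V_\ell\in\mathcal{M}_\ell$. It remains to check (b) for the hosts.

\textbf{Claim 2} Every host has a family of independent sets as in (b).

Let $(h_1,h_2,h_3,h_4)$ be a host in the round that starts from $(e,r,0,0)$. Then
\[
h_1\leq n-r,\qquad h_2\leq r,\qquad h_3\leq8g+1\leq\tfrac49r+9 .
\]
For $x_1\in[2^{h_1}]$, $j\in[h_2+1]$ and $y_0,y_1\in[2^{h_3}]$, take the set
\[
\{(x_1,x_2,y_{\mathrm{bit}_j(x_2)},x_4):x_2\in[2^{h_2}],\ x_4\in[2^{h_4}]\},
\]
where $\mathrm{bit}_j$ denotes the $j$-th binary digit. This set is independent.

Two equal or non-adjacent vertices have the same first coordinate. If their second coordinates differ, choose $j$ where the digits differ, and choose $y_0,y_1$ to match their third coordinates. If their second coordinates agree, then so do their third coordinates, and we take this value for $y_0$ and $y_1$. In both cases one of the sets contains both vertices. The number of sets is at most
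\[
2^{h_1}(h_2+1)4^{h_3}\leq2^{18}t\,(r+1)2^{-r/9}\leq2^{21}t .
\]
This proves the claim and the lemma.
\qed\end{proof}

\subsection{The system and its small abstraction}

Fix $t=2^n$, an integer $L\geq1$, and the objects of Lemma~\ref{lem:graphs}. We define a finite set $P$ of \emph{points} and a family of subsets of $P$, called \emph{blocks}. The set $P$ is the disjoint union of the following components, where $0\leq i\leq\ell$.

$\bullet$ The component $Q$ has $t2^t$ points and is a single block.

$\bullet$ The component $Y_i$ has a point $*$ and the points $(v,h)$ with $v\in V_i$ and $0\leq h\leq L$. Its blocks are the sets $\{(v,h),(v,h+1)\}$ and the sets $\{*\}\cup(I\times\{0\})$ with $I\in\mathcal{I}_i$.

$\bullet$ The component $Z_i$ has as points all independent sets $z$ of $\Lambda_i$, including $\emptyset$, and the points $(v,h)$ with $v\in V_i$ and $1\leq h\leq L$. Its blocks are the sets $\{(v,h),(v,h+1)\}$, the sets $\{(v,1)\}\cup\{z:v\in z\}$ with $v\in V_i$, and the set of all $z$.

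The blocks cover $P$. A partial embedding $f$ from $\Lambda_i$ to $\Lambda_j$ induces two maps:

$\bullet$ $Y(f):Y_i\rightarrow Y_j$ sends $(v,h)$ to $(f(v),h)$ if $f(v)$ is defined, and every other point to $*$;

$\bullet$ $Z(f):Z_i\rightarrow Z_j$ sends $z$ to $f(z)$; it sends $(v,h)$ to $(f(v),h)$ if $f(v)$ is defined, and to $\emptyset$ otherwise.

Nine letters $\alpha\in[9]$ act on $P$, and we write $u\alpha$ for the image of $u$. The letters $1,\dots,8$ act on $Q$ as generators of its symmetric group. On $Y_i$ and $Z_i$ they act as $Y(f)$ and $Z(f)$, where $f$ runs through generators of $\Gamma_i$, with repetitions if necessary. The letter $0$ moves points along the sequence
\[
Q\rightarrow Y_0\rightarrow\cdots\rightarrow Y_\ell\rightarrow Z_0\rightarrow\cdots\rightarrow Z_\ell\rightarrow Y_0
\]
in the following way.

$\bullet$ On $Q$, it is any map onto the subset $[t]\times\{0\}$ of $Y_0$.

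$\bullet$ On $Y_i$ and $Z_i$ with $i<\ell$, it is $Y(f_i)$ and $Z(f_i)$, respectively.

$\bullet$ On $Y_\ell$, it sends $*$ to the independent set $[t]$ of $\Lambda_0$, and $(v,h)$ to $(v,\min\{h+1,L\})$.

$\bullet$ On $Z_\ell$, it sends $\emptyset$ to $*$, $\{v\}$ to $(v,0)$, and $(v,h)$ to $(v,h)$. These are all the points of $Z_\ell$, since $\Lambda_\ell$ is complete.

Let $\pi(u)=h$ if $u$ is the point $(0,h)$ of $Z_0$, and $\pi(u)=0$ for all other points. Then $\pi$ takes values in $[0,L]$ and varies by at most $1$ on each block.

\begin{definition}\label{def:plant}
The disturbance-free system $T_{t,L}$ has states $P\times[9]$, control labels $[9]$, and transitions and observations given by
\[
(u,\gamma)\alpha=(u\alpha,\alpha),\qquad\Pi(u,\gamma)=\pi(u)+2L\gamma .
\]
\end{definition}

\begin{lemma}\label{lem:blocks}
Put $w=2^9t+1$. For every block $K$ and letter $\alpha$, the image $K\alpha$ is a union of $w$ non-empty sets $P_1,\dots,P_w$, not necessarily distinct, such that each $P_i\cup P_j$ lies in a block.
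\end{lemma}
\begin{proof}
If $K\alpha$ lies in a block, take every $P_i$ equal to $K\alpha$. This applies in the following cases.

$\bullet$ The block $Q$ is mapped to itself or into the block $\{*\}\cup([t]\times\{0\})$ of $Y_0$.

$\bullet$ A block $\{(v,h),(v,h+1)\}$ is mapped to a block of the same form or to a single point.

$\bullet$ Under $Z(f)$, the set of all $z$ is mapped into the corresponding block. The block $\{(v,1)\}\cup\{z:v\in z\}$ is mapped into the block of $f(v)$ if $f(v)$ is defined, and into the set of all $z$ otherwise.

$\bullet$ The letter $0$ maps the block $\{*,(v,0)\}$ of $Y_\ell$ to $\{[t],(v,1)\}$, which lies in a block of $Z_0$.

$\bullet$ The letter $0$ maps the block $\{\{v\},(v,1)\}$ of $Z_\ell$ to $\{(v,0),(v,1)\}$, and the set of all $z$ to $\{*\}\cup([t]\times\{0\})$. Both are blocks of $Y_0$.

In the remaining case, a map $Y(f)$ is applied to a block $\{*\}\cup(I\times\{0\})$. The image is $\{*\}\cup(f(I)\times\{0\})$, and $f(I)$ is independent. By Lemma~\ref{lem:graphs}(a) and (b), the image has at most $w$ points, and any two of them lie in a common block. So we may take singletons.
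\qed\end{proof}

Theorem~\ref{th:quotient} now yields an abstraction with few states. We describe one directly, in order to show that its label sets are small too.

\begin{lemma}\label{lem:small}
$T_{t,L}$ has a $\frac12$-abstraction with at most $2^{27}ntL$ states, at most $2^{13}t$ control labels and at most $2^{13}t$ disturbance labels.
\end{lemma}
\begin{proof}
The states are the pairs $(K,\gamma)$, where $K$ is a block and $\gamma\in[9]$. The observation of $(K,\gamma)$ is $\frac12(\min\pi(K)+\max\pi(K))+2L\gamma$. The control labels are the pairs $(\alpha,i)$ and the disturbance labels are the numbers $j$, where $1\leq i,j\leq w$. These labels lead from $(K,\gamma)$ to $(K',\alpha)$, where $K'$ is a fixed block containing the set $P_i\cup P_j$ that Lemma~\ref{lem:blocks} provides for $K$ and $\alpha$.

Relate $(u,\gamma)$ to $(K,\gamma)$ whenever $u\in K$. Condition (i) holds with precision $\frac12$. For (ii), given $\alpha$, choose $i$ with $u\alpha\in P_i$; then every outcome of $(\alpha,i)$ is related to $(u\alpha,\alpha)$. For (iii), given $(\alpha,i)$, apply $\alpha$ in $T_{t,L}$; if $u\alpha\in P_j$, then the outcome for $j$ is related to $(u\alpha,\alpha)$. Every state of either system is related to some state of the other.

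There are at most $1+(n+2)(2^{21}t+2^{10}tL+1)\leq2^{23}ntL$ blocks, and $9w\leq2^{13}t$. The bounds follow.
\qed\end{proof}

\subsection{Disturbance-free abstractions of the system}

\begin{lemma}\label{lem:large}
If $\delta<L/2$, then every disturbance-free $\delta$-abstraction of $T_{t,L}$ has at least $2^{t/8}$ states.
\end{lemma}
\begin{proof}
Suppose that there is one with fewer states, and let the sets $U_s$ be as in Lemma~\ref{lem:images}. Observations of states with different second components differ by at least $L>2\delta$. So all elements of a set $U_s$ have the same second component.

Call $W\subseteq P$ \emph{merged} if $W\times\{\gamma\}\subseteq U_s$ for some $s$ and $\gamma$. The merged sets form a small family, and every singleton is merged.

\textbf{Claim 1} If $W$ is merged, then so is $W\alpha$ for every letter $\alpha$.

Let $W\times\{\gamma\}\subseteq U_s$ and $u\in W$. By Lemma~\ref{lem:images}(2), some $U_{s'}$ contains $(u\alpha,\alpha)$ and contains a successor of each $(u',\gamma)$ with $u'\in W$. That successor has second component $\alpha$, so it is $(u'\alpha,\alpha)$.

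\textbf{Claim 2} The subset $[t]\times\{0\}$ of $Y_0$ is merged.

Fewer than $2^{t/8}$ merged sets cover $Q$, so some $t$-element subset of $Q$ is merged. By Claim 1 and the letters $1,\dots,8$, every $t$-element subset of $Q$ is merged. The letter $0$ maps one of them onto $[t]\times\{0\}$.

\textbf{Claim 3} Let $h<L$. If $[t]\times\{h\}$ is merged in $Y_0$, then $[t]\times\{h+1\}$ is merged in $Z_0$ and in $Y_0$.

Let $\mathcal{M}_i$ be the family of all $W\subseteq V_i$ such that $W\times\{h\}$ is a merged subset of $Y_i$. This family is small. By Claim 1, it is invariant under the generators of the finite group $\Gamma_i$, and hence under $\Gamma_i$. Also by Claim 1, $f_i$ maps $\mathcal{M}_i$ into $\mathcal{M}_{i+1}$. So $[t]\times\{h\}$ is merged in $Y_\ell$ by Lemma~\ref{lem:graphs}(c).

Applying the letter $0$ shows that $[t]\times\{h+1\}$ is merged in $Z_0$. The same argument, with the components $Z_i$ and the height $h+1$, shows that this set is merged in $Z_\ell$. One more application of the letter $0$ shows that it is merged in $Y_0$.

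By Claims 2 and 3, the subset $[t]\times\{L\}$ of $Z_0$ is merged. It contains $(0,L)$ and $(1,L)$, at which $\pi$ takes the values $L$ and $0$. Since $L>2\delta$, this contradicts Lemma~\ref{lem:images}(1).
\qed\end{proof}

The proof does not need the abstraction to represent every state. It suffices that one initial state in $Q\times[9]$ is represented, since all points of $Q$ are reachable from it.

\section{The trade-off between precision and size}\label{sec:tradeoff}

We now combine the results of the last two sections.

\begin{definition}\label{def:beta}
For an integer $m\geq1$ and a real $\lambda\geq1$, let $\beta(m,\lambda)$ be the least integer $M$ with the following property. For all $\nu$ and $\varepsilon$, every disturbance-free system that has an $\varepsilon$-abstraction with at most $m$ states has a disturbance-free $\lambda\varepsilon$-abstraction with at most $M$ states. If there is no such integer, put $\beta(m,\lambda)=\infty$.
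\end{definition}

\begin{theorem}\label{th:main}
(1) If $m\geq5$ and $1\leq\lambda<2$, then $\beta(m,\lambda)=\infty$.

(2) If $\lambda\geq2$, then $\beta(m,\lambda)\leq m2^{m/\lfloor\lambda/2\rfloor}$.

(3) If $\lambda\geq2$ and $m/\lambda\geq2^{29}$, then
\[
\log\beta(m,\lambda)\geq2^{-32}\,\frac{m/\lambda}{\log(m/\lambda)} .
\]
The bound in (3) is witnessed by a finite system with nine control labels and scalar observations. Its abstraction with at most $m$ states has at most $m$ labels of each kind.
\end{theorem}
\begin{proof}
(1) is Proposition~\ref{pro:two}, and (2) is Theorem~\ref{th:upper} with $k=\lfloor\lambda/2\rfloor$.

For (3), put $x=m/\lambda$ and $L=\lfloor\lambda\rfloor+1\leq2\lambda$. Let $n\geq1$ be the largest integer such that $2^{28}nt\leq x$, where $t=2^n$. By Lemma~\ref{lem:small}, $T_{t,L}$ has a $\frac12$-abstraction with at most $2^{27}ntL\leq m$ states and at most $m$ labels of each kind. Since $\lambda/2<L/2$, Lemma~\ref{lem:large} gives $\log\beta(m,\lambda)\geq t/8$. By the maximality of $n$, we have $x<2^{29}(n+1)t\leq2^{29}t\log x$, and the bound follows.
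\qed\end{proof}

In particular, the loss of precision at which artificial disturbances can be removed at polynomial cost is located up to a factor $\log\log m$.

\begin{corollary}\label{cor:poly}
Let $m\geq2$ and $\lambda=\lambda(m)\geq2$. If $\lambda\geq m/\log m$, then $\beta(m,\lambda)\leq m^5$. If $\lambda=o(m/(\log m\log\log m))$, then $\beta(m,\lambda)$ grows faster than every polynomial in $m$.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{th:main}(2) and $\lfloor\lambda/2\rfloor\geq\lambda/4$. Under the second hypothesis, $(m/\lambda)/\log(m/\lambda)$ grows faster than $\log m$, so Theorem~\ref{th:main}(3) applies.
\qed\end{proof}

In the design method proposed in~\cite{ZZ}, a strategy is computed on the abstraction, and the precision is the amount by which the specification has to be loosened. Theorem~\ref{th:main} shows that this method can benefit from alternating abstractions even for plants without disturbances. For the plants of Section~\ref{sec:lower}, an ordinary abstraction of polynomial size has a precision that is worse by a factor $\Omega(m/(\log m\log\log m))$.

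\section{Conclusion}\label{sec:conclusion}

Although alternating approximate bisimilarity is not an equivalence, it supports a quotient construction. For observations under the maximum metric, the least number of states of an $\varepsilon$-abstraction is the least number of cliques that make up a reflexive self-bisimulation of precision $2\varepsilon$. The disturbances introduced by this construction are in general unavoidable. Removing them costs a factor two in precision in the worst case, and a larger loss $\lambda$ leaves a worst-case size that is exponential in $m/\lambda$, up to the logarithmic factors in Theorem~\ref{th:main}.

Two questions remain. The factor $\log(m/\lambda)$ in the lower bound comes from the number of graphs in Lemma~\ref{lem:graphs}, and we do not know whether it can be removed. Also, our examples are combinatorial. It is open whether similar savings occur for the sampled incrementally stable control systems of~\cite{PGT,PT}.

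\begin{thebibliography}{99}

\bibitem{AHKV} Alur, R., Henzinger, T.A., Kupferman, O., Vardi, M.Y.: Alternating refinement relations. In: CONCUR 1998, LNCS 1466, pp. 163--178 (1998)

\bibitem{Aw} Awerbuch, B.: Complexity of network synchronization. J. ACM 32(4), 804--823 (1985)

\bibitem{BBLM} Bacci, G., Bacci, G., Larsen, K.G., Mardare, R.: On the metric-based approximate minimization of Markov chains. J. Log. Algebr. Methods Program. 100, 36--56 (2018)

\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1), 114--133 (1981)

\bibitem{Cz} Cz\'edli, G.: Factor lattices by tolerances. Acta Sci. Math. (Szeged) 44, 35--42 (1982)

\bibitem{DN} Dams, D., Namjoshi, K.S.: The existence of finite abstractions for branching time model checking. In: LICS 2004, pp. 335--344 (2004)

\bibitem{EGP} Erd\H{o}s, P., Goodman, A.W., P\'osa, L.: The representation of a graph by set intersections. Canad. J. Math. 18, 106--112 (1966)

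\bibitem{GP} Girard, A., Pappas, G.J.: Approximation metrics for discrete and continuous systems. IEEE Trans. Autom. Control 52(5), 782--798 (2007)

\bibitem{HS} Hausmann, D., Schr\"oder, L.: NP reasoning in the monotone $\mu$-calculus. In: IJCAR 2020. arXiv:2002.05075

\bibitem{KT} Kiefer, S., Tang, Q.: Approximate bisimulation minimisation. In: FSTTCS 2021. arXiv:2110.00326

\bibitem{PU} Paull, M.C., Unger, S.H.: Minimizing the number of states in incompletely specified sequential switching functions. IRE Trans. Electron. Comput. EC-8(3), 356--367 (1959)

\bibitem{PGT} Pola, G., Girard, A., Tabuada, P.: Approximately bisimilar symbolic models for nonlinear control systems. Automatica 44(10), 2508--2516 (2008)

\bibitem{PT} Pola, G., Tabuada, P.: Symbolic models for nonlinear control systems: alternating approximate bisimulations. SIAM J. Control Optim. 48(2), 719--733 (2009)

\bibitem{SG} Shoham, S., Grumberg, O.: Monotonic abstraction-refinement for CTL. In: TACAS 2004, LNCS 2988, pp. 546--560 (2004)

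\bibitem{Va} Vardi, M.Y.: On the complexity of epistemic reasoning. In: LICS 1989, pp. 243--252 (1989)

\bibitem{WRR} Weber, A., Rungger, M., Reissig, G.: Optimized state space grids for abstractions. arXiv:1711.01637 (2017)

\bibitem{ZPMT} Zamani, M., Pola, G., Mazo, M., Tabuada, P.: Symbolic models for nonlinear control systems without stability assumptions. IEEE Trans. Autom. Control 57(7), 1804--1809 (2012)

\bibitem{ZZ} Zhang, J., Zhu, Z.: A modal characterization of alternating approximate bisimilarity. arXiv:1212.5139 (2012)

\end{thebibliography}

\end{document}
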